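\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}

\title{How Many Landmarks Does an Exact Anchor Graph Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the number $m$ of landmarks needed by anchor graphs built from
nonnegative sparse codes, on which the linear complexity of landmark-based subspace
clustering rests. The data are noiseless and Gaussian on $k$ subspaces of dimension $d$ in
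$\R^D$, and the landmarks may lie anywhere in these subspaces. A point is an error if its
code vanishes or if its regularization path, down to the chosen penalty, uses a landmark of
another class. Put $\rho=D/d$ and $L=\min\{d,\log(1/\eps)\}$. For random subspaces, with high
probability, the least $m$ that achieves error probability $\eps$ satisfies
\[
\log m\asymp\frac{\log k\,\log L}{\log\rho},
\]
provided that $\rho$ exceeds an absolute constant, $k\ge\rho^3$ and
$L\ge\max\{\rho^5,\log^2k\}$. Under further growth conditions the ratio of the two sides tends
to one. The upper bound is attained by repeatedly projecting the landmarks of each class onto
the other subspaces, using $d$ labeled points per class. In contrast, landmarks selected from
at most $e^{d/(128\rho)}$ data points need $m\ge\eps^{-1/(128\rho)}/8$, whatever the selection
rule. For arbitrary subspaces with fixed $k$ and a fixed positive minimal angle, polynomially
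many landmarks in $d$ make every code of every point subspace-preserving.
\end{abstract}

\section{Introduction}

Many high-dimensional datasets are well described by a union of subspaces, one for each class.
Sparse subspace clustering (SSC) \cite{EV} links each point to the points that occur in its
sparse representation. Under geometric conditions the representation is
\emph{subspace-preserving}, which means that no link joins two classes \cite{SC,WX}. The price
is an $n\times n$ coefficient matrix for $n$ data points.

Landmark-based methods \cite{LHC,AEH,Kang,Wang} avoid this price by representing all points on
$m$ landmarks. A recent example is the semi-supervised multi-view method FSSMSC of Ling, Bao,
Song and Shi \cite{Ling}, whose anchor graph consists of nonnegative sparse codes shared by all
views. Its cost is linear in $n$ as long as $m$ does not grow, and $m$ is chosen by experiment.
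Ling et al.\ also argue that supervision should take part in building the anchor graph. Their
work raises two questions. How many landmarks are needed to keep the guarantee of SSC? And how
much can be gained by designing the anchor graph with all classes in view?

We answer both questions for noiseless data on random subspaces, with the landmarks as the
object of design. The best landmarks turn out not to be typical data points. Each class needs
the projections of the landmarks of the other classes, then the projections of these, and so
on. Every generation multiplies the number of landmarks by about $k$ and the error exponent by
about $\rho=D/d$. Our main task is to show that no other placement does essentially better.

The contributions of this paper are the following.
\begin{itemize}
\item We construct landmarks by cross projection (Theorem~\ref{thm:upper}). For any $k$
subspaces with fixed $k$ and a fixed positive minimal angle, polynomially many landmarks in
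$d$ make all codes of all points subspace-preserving. The known covering condition needs
exponentially many.

\item We prove a matching lower bound for random subspaces and landmarks that lie in them
(Theorems~\ref{thm:lower} and~\ref{thm:main}). For fixed large $\rho$, in the ranges of $k$
and $L$ given in the abstract, error $1/n$ along the regularization path costs
$(\log n)^{\Theta(\log k)}$ landmarks when $\log n\le d$, and exactness on all unit vectors
costs $d^{\Theta(\log k)}$. So no polynomial in $k$ and $d$ suffices. A similar lower bound
holds for landmarks anywhere in $\R^D$, if a constant margin is required and $k$ is at least
a large multiple of $\log L$.

\item We show that, on random subspaces, landmarks selected from at most $e^{d/(128\rho)}$
data points or class-wise centers need $m\ge n^{1/(128\rho)}/8$ for error $1/n$
(Theorem~\ref{thm:select}). Joint design thus replaces a power of $n$ by a power of $\log n$.
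\end{itemize}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$
for the Frobenius norm, and $\avg$ for a uniform average over a finite set. Logarithms are
natural. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

\section{Related Work}

\subsection{Subspace Clustering}

Random subspace models for SSC were introduced in \cite{SC}, and the penalized problem was
analyzed in \cite{WX}. Adler et al.\ \cite{AEH} studied small dictionaries whose atoms lie in
the subspaces. Matsushima and Brbi\'c \cite{MB} and You et al.\ \cite{YLRV} selected the
dictionary from the data, in the latter case with guarantees for independent subspaces.

The closest earlier work concerns universal recovery, in which every vector of a subspace must
have a subspace-preserving representation \cite{YV,RVY,Kaba}. Robinson, Vidal and You
\cite{RVY} proved the following for unit-norm atoms. If, for every nonzero vector of a
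subspace, the largest absolute inner product with an atom of that subspace strictly exceeds
that with any other atom, then basis pursuit and orthogonal matching pursuit are
subspace-preserving on the whole subspace. They call this the \emph{universal residual
condition}. It holds when the covering radius of the atoms is smaller than the angle between
the subspace and the other atoms. If this angle has cosine $\nu$, the cap bound \eqref{eq:cap}
shows that such a covering needs $\frac12e^{\nu^2d/2}$ atoms. These papers give conditions on
a given dictionary. We ask for the size of the smallest dictionary, for which we know of no
earlier polynomial upper bound at arbitrary angles and no superpolynomial lower bound.

\subsection{Invariant Polytopes}

The residual condition says that the convex hull of the landmarks is invariant under all the
projections onto the subspaces. Building invariant polytopes from matrix products is classical
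in control theory \cite{BT,GP}, and our construction applies that idea. Ahmadi and Jungers
\cite{AJ} showed that polytopic Lyapunov functions can need arbitrarily many pieces in
dimension two, using systems close to instability. Our lower bound comes instead from high
dimension. Lemmas~\ref{lem:disjoint} and~\ref{lem:reuse} are finite-dimensional relatives of
Haagerup's inequality \cite{Haa}, and the counting in Lemma~\ref{lem:blocks} is related to
sparsity lower bounds for restricted isometries \cite{NN}.

\section{Methodology}

\begin{table}[t]
\centering
\caption{Main notations}\label{tab:not}
\begin{tabular}{@{}l|l@{}}
\toprule
Notations & Descriptions\\
\midrule
$k,\ m,\ n$ & Numbers of classes ($k\ge2$), landmarks and data points\\
$d,\ D,\ \rho$ & Subspace dimension, total dimension of the views, and $D/d$\\
$S_l,\ P_l$ & Subspace of class $l$ and its orthogonal projector\\
$U=[u_1,\dots,u_m]$ & Landmarks, each nonzero and assigned to one class\\
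$\eps,\ L$ & Error probability and $\min\{d,\log(1/\eps)\}$\\
\bottomrule
\end{tabular}
\end{table}

This section gives the model, the construction and the results. Table~\ref{tab:not} lists the
main symbols.

\subsection{The Anchor Graph Model}

Stack the views of each data point and of each landmark into vectors of $\R^D$. The data term
of FSSMSC then separates over the points. The column of the anchor graph $Z$ that belongs to a
point $x$ solves
\begin{equation}\label{eq:lasso}
\min_{z\ge0}\ \tfrac12\|x-Uz\|^2+\lambda\|z\|_1 .
\end{equation}
We call every solution a \emph{code} of $x$ at penalty $\lambda>0$. A data point of class $l$
is a standard Gaussian vector $g_l$ of $S_l$. In the \emph{random model}, $S_1,\dots,S_k$ are
independent and uniformly distributed. The landmarks may depend on the subspaces in any way.
They are \emph{aligned} if every landmark of class $l$ lies in $S_l$.

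\begin{definition}
A point $x\in S_l$ is \emph{correctly linked} at $\lambda$ if $0$ is not a code of $x$ at
$\lambda$ and, for every $\lambda'\ge\lambda$, all codes of $x$ at $\lambda'$ use only
landmarks of class $l$. Put
\[
\err(U,\lambda)=\max_l\ \Pr\{g_l\text{ is not correctly linked at }\lambda\}.
\]
Let $m^*(\eps)$ be the least size of an aligned $U$ with $\err(U,\lambda)\le\eps$ for some
$\lambda>0$.
\end{definition}

Raising the penalty has the same effect as shrinking the point. The definition therefore asks
that neither $x$ nor any weaker copy of $x$ be linked to a wrong class. The next definition
uses a single penalty and normalized data.

\begin{definition}
The landmarks are \emph{exact} at $\lambda$ if, for every $l$, all codes at $\lambda$ of all
unit vectors of $S_l$ are nonzero and use only class $l$. Let $m^*_{\rm ex}$ be the least size
of an aligned $U$ that is exact at some $\lambda>0$.
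\end{definition}

Our lower bounds use only the landmark most correlated with a point. Let $h_l(y)$ be the
maximum of $0$ and of $\ip{u_i}{y}$ over the landmarks of class $l$. Define $\bar h_l(y)$ in
the same way from the landmarks of all other classes. For a margin $0\le\delta<1$, put
\[
\err_\delta(U)=\max_l\ \Pr\{\bar h_l(g_l)>(1-\delta)h_l(g_l)\}.
\]

\begin{lemma}\label{lem:reduce}
\textup{(a)} $\err_0(U)\le\err(U,\lambda)$ for all $U$ and $\lambda$.
\textup{(b)} If $U$ is aligned and exact at some $\lambda$, then $\err_0(U)=0$.
\end{lemma}

\subsection{Numerical Algorithm}

Almost surely, $d$ labeled points of class $l$ span $S_l$. Algorithm~\ref{alg} starts from $p$
orthonormal vectors in each class and their negatives. It answers every landmark by a slightly
enlarged projection in each of the other classes.

\begin{algorithm}[h]
\caption{Cross-projection landmarks}\label{alg}
\begin{algorithmic}
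\State \textbf{Input:} $d$ labeled points per class, integers $1\le p\le d$ and $t\ge1$, and
$\beta\in(0,1)$.
\State \textbf{Initialize:} compute an orthonormal basis $e_{l,1},\dots,e_{l,d}$ of each
$S_l$, and set $\mathcal U_l^0=\{\pm e_{l,i}:i\le p\}$.
\For{$s=1,\dots,t-1$}
\State $\mathcal U_l^s=\{\beta^{-1}P_lu:\ u\in\mathcal U_j^{s-1},\ j\ne l\}\setminus\{0\}$
for every $l$.
\EndFor
\State \textbf{Output:} the landmarks $\mathcal U_l^0\cup\dots\cup\mathcal U_l^{t-1}$ of
class $l$, for every $l$.
\end{algorithmic}
\end{algorithm}

The output is aligned. It has at most $2pk\sum_{s<t}(k-1)^s\le N:=2pk^t$ landmarks and takes
$O(kDd^2+NDd)$ operations to compute.

\subsection{Clustering Label Inference}

If $\err(U,\lambda)\le\eps$, then with probability at least $1-n\eps$ all of $n$ new points
are correctly linked. The landmark graph $ZZ^\top$ of \cite{Ling} then has no edge between
classes. If the rows of $A\in\R^{k\times m}$ are the normalized class indicators of the
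landmarks, each column of $AZ$ has exactly one nonzero entry, and its position is the true
label.

\subsection{Complexity Analysis}

We begin with the upper bound, which holds for arbitrary subspaces.

\begin{theorem}\label{thm:upper}
Suppose that $\|P_jP_l\|\le\mu$ for all $j\ne l$, where $0<\mu<1$. Let $\mu<\beta<1$ and
$\kappa=\mu/\beta$, and let $U$ be the output of Algorithm~\ref{alg}.

\textup{(1)} If $0<\eps<1$ and $\lambda\ge4\kappa^t\sqrt{\log(N/\eps)}$, then
$\err(U,\lambda)$ and $\err_{1-\beta}(U)$ are at most $\eps+\lambda^p$.

\textup{(2)} If $p=d$ and $\kappa^t\le d^{-1/2}$, then for every $\lambda>0$, every code of
every $x\in S_l$ uses only class $l$ and satisfies $\|x-Uz\|\le\lambda\sqrt d$. The least such
$t$ gives
\[
m\le 2k\,d^{\,1+\log k/(2\log(1/\kappa))}.
\]

\textup{(3)} There is also an aligned set of unit-norm landmarks that satisfies the universal
residual condition in every class and whose size is polynomial in $d$ for fixed $k$ and $\mu$.
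\end{theorem}

By \cite{RVY}, part (3) gives universal recovery for basis pursuit and orthogonal matching
pursuit as well. For the lower bounds, we first turn a small error probability into an
inequality that holds everywhere.

\begin{lemma}\label{lem:shift}
If $\max_i\|u_i\|=1$ and $\err_\delta(U)\le\eps$ with $0<\eps\le1/16$, then for every $l$ and
$y\in S_l$,
\[
\bar h_l(y)\le(1-\delta)h_l(y)+\tau\|y\|,\qquad
\tau=4\sqrt{\frac{\log(8m)}{\log(1/\eps)}} .
\]
\end{lemma}

For aligned landmarks, this says that their convex hull is invariant under every $P_l$, up to
an error $\tau$. We apply products of $t$ centered projections to the longest landmark. This
gives about $k^t$ vectors that behave like an orthogonal family on small subsets. A single
landmark can account for only a few of them, so there must be many landmarks.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. In the random model with
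$\rho\ge4$, with probability at least $1-e^{-d}$, the following hold for all integers $t\ge1$,
all $\eps,\delta\in(0,1)$ and all sets $U$ of $m\ge1$ landmarks.

\textup{(1)} If $U$ is aligned, $\err_0(U)\le\eps$ and $L\ge(C\rho)^{2t}\log k$, then
$m\ge\big(k/(C\rho)^2\big)^t$.

\textup{(2)} If $U$ is aligned, $\err_0(U)\le\eps$ and $L\ge(C\rho)^{t}\log k$, then
$m\ge\big(k/(C\rho t)\big)^t$.

\textup{(3)} Let the landmarks lie anywhere in $\R^D$. If $\err_\delta(U)\le\eps$,
$L\ge(C\rho)^{t+1}\log k$, $k\ge C\rho t/\delta^2$ and $\delta t\ge2\log(8\rho)$, then
\[
2m\ge\big(k/(2t)\big)^{\delta t/(4\log(C\rho/\delta))}.
\]
\end{theorem}

Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
In the random model, let $\rho\ge C_0$, $k\ge\rho^3$ and $L\ge\max\{\rho^5,\log^2k\}$. With
probability at least $1-2e^{-d}$,
\[
c\,\frac{\log k\,\log L}{\log\rho}\ \le\ \log m^*(\eps)\ \le\
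C_0\,\frac{\log k\,\log L}{\log\rho}.
\]
If moreover $\rho$, $\log k/\log\rho$ and $\log L/\log\rho$ tend to infinity, while
$\log k=L^{o(1)}$ and $\log L=k^{o(1)}$, then with the same probability
\[
\log m^*(\eps)=(1+o(1))\,\frac{\log k\,\log L}{\log\rho}.
\]
Both statements also hold for $m^*_{\rm ex}$, with $L=d$.
\end{theorem}

Finally, we consider landmarks that are selected rather than designed. Suppose that each class
has a list, of fixed length, of nonzero \emph{candidates} in $S_l$. We assume that the pairs
consisting of $S_l$ and its list are independent over $l$ and have rotation-invariant laws.
Examples are the data points themselves, and the centers found by a rotation-equivariant
$k$-means procedure run inside each class.

\begin{theorem}\label{thm:select}
Let there be $n$ candidates in total. With probability at least $1-2n^2e^{-d/(32\rho)}$, every
set $U$ of $m\ge1$ nonzero multiples of candidates, each keeping its class, satisfies
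$\err(U,\lambda)\ge(8m)^{-128\rho}$ for all $\lambda>0$.
\end{theorem}

The selection and the rescaling may use all labels. All proofs are given in the appendix.

\section{Discussion}

This paper is theoretical and reports no experiments. Its constants are not optimized.

\textbf{Views.} Stacking more views of the same $d$ latent coordinates increases $D$ and
leaves $d$ unchanged. When the stacked subspaces follow the random model,
Theorem~\ref{thm:main} measures the benefit: the exponent of $L$ is of order
$\log k/\log(D/d)$.

\textbf{Lyapunov functions.} The proof of Theorem~\ref{thm:lower}(1) uses the hypotheses on
$U$ only through inequality \eqref{eq:inv}. Taking $\rho=4$ and $\tau=0$ there gives the
following. For large $D$ divisible by $4$, and $k$ between an absolute constant and $D$, there
are $k$ symmetric $D\times D$ matrices of norm $3/4$ for which every common Lyapunov function
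$\max_{i\le m}|\ip{u_i}{y}|$ has $m\ge D^{c\log k}$ pieces.

\textbf{Scope.} The data are noiseless, and Algorithm~\ref{alg} obtains the subspaces from
labels. It shows what an anchor graph can achieve and is not a method for discovering
subspaces. We analyze the graph defined by \eqref{eq:lasso}, without the term by which FSSMSC
couples $Z$ to label propagation. We claim no lower bound for equality-constrained basis
pursuit, or for Gaussian data tested at a single penalty only. The centers of $k$-means on the
pooled data need not be aligned, so among our lower bounds only Theorem~\ref{thm:lower}(3)
covers them.

\section{Conclusion}

For noiseless data on random subspaces and landmarks lying in them, we have determined the
order of the logarithm of the number of landmarks that a subspace-preserving anchor graph
needs, in the parameter range of Theorem~\ref{thm:main}. For fixed $k$ and $D/d$ this number is
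polylogarithmic in the inverse error, while selection from the data needs a power of the
inverse error. Whether the lower bound survives for landmarks off the subspaces without a
margin remains open.

\appendix
\section{Proofs of the Lemmas and Theorems}

We first collect standard facts and then prove the results of the main text. The auxiliary
Lemmas~\ref{lem:blocks}--\ref{lem:mean} come last.

A vector $z\ge0$ solves \eqref{eq:lasso} if and only if its residual $r=x-Uz$ satisfies
\begin{equation}\label{eq:kkt}
\ip{u_i}{r}\le\lambda\ \text{ for all }i,\qquad\text{with equality whenever }z_i>0 .
\end{equation}
The residual is the projection of $x$ onto $\{r:\ip{u_i}{r}\le\lambda\text{ for all }i\}$, so
it is the same for all codes.

If $f$ is $\gamma$-Lipschitz and $g$ is standard Gaussian, then
$\E e^{s(f(g)-\E f(g))}\le e^{s^2\gamma^2/2}$ \cite{BLM}. The unit sphere of $\R^d$ has an
$\eta$-net of at most $(1+2/\eta)^d$ points. If $v$ is uniform on the sphere of $\R^D$, $e$ is
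a fixed unit vector and $P$ is a fixed projector of rank $d$, then \cite{Ball,DG}
\begin{equation}\label{eq:cap}
\Pr\{\ip ve\ge s\}\le e^{-Ds^2/2}\quad(s\ge0),\qquad
\Pr\{\|Pv\|^2\le1/(2\rho)\}\le e^{-d/16}.
\end{equation}

In the random model, write $P_l=O_lP_0O_l^\top$, where $P_0$ is fixed and the $O_l$ are
independent Haar elements of $SO(D)$. We use the metric
$(\sum_l\|O_l-O_l'\|_F^2)^{1/2}$ and note that $\|P_l-P_l'\|_F\le2\|O_l-O_l'\|_F$. For $D\ge4$
and a $\gamma$-Lipschitz function $f$ of $(O_l)$, Theorem 5.17 of \cite{Meckes} gives
\begin{equation}\label{eq:conc}
\Pr\{f\ge\E f+s\}\le e^{-Ds^2/(48\gamma^2)},\qquad\text{and hence}\qquad
\operatorname{Var}f\le96\gamma^2/D .
\end{equation}
Put $Q_l=P_l-I/\rho$. Then $\|Q_l\|\le1$, $\E Q_l=0$ and $\E Q_l^2\preceq I/\rho$. For a word
$w=(w_1,\dots,w_s)$ in the class indices, put $Q_w=Q_{w_s}\cdots Q_{w_1}$. The word is
\emph{reduced} if consecutive letters differ.

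\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
If $h_l(x)\le\lambda'$, no $z$ supported on class $l$ has a smaller objective at penalty
$\lambda'$ than $z=0$. We use this in both parts.

(a) Let $x\in S_l$ and $\bar h_l(x)>h_l(x)$. If $\bar h_l(x)\le\lambda$, then $0$ is a code at
$\lambda$. Otherwise take $\lambda'=\max\{\lambda,h_l(x)\}<\bar h_l(x)$. By \eqref{eq:kkt},
$0$ is not a code at $\lambda'$, so no code at $\lambda'$ is supported on class $l$. In both
cases $x$ is not correctly linked.

(b) Exactness gives $h_l(x)>\lambda$ for all unit $x\in S_l$. Let $r\in S_l$ satisfy
$h_l(r)=\lambda$, so that $\|r\|<1$. Choose $u_i$ of class $l$ with $\ip{u_i}r=\lambda$, and
$s>0$ such that $x=r+su_i\in S_l$ is a unit vector. By \eqref{eq:kkt}, the vector with the
single nonzero entry $z_i=s$ is optimal for $x$ among vectors supported on class $l$. By
exactness it is a code. Now \eqref{eq:kkt} gives $\bar h_l(r)\le\lambda=h_l(r)$. By
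homogeneity, $\bar h_l\le h_l$ on $S_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $l$. Let $\Pi$ be the projection, within $S_l$, onto $K=\{r\in S_l:h_l(r)\le1\}$. It is
$1$-Lipschitz, and it is odd because the landmarks are symmetric. For $x\in S_l$, problem
\eqref{eq:lasso} restricted to class $l$ has residual $r=\lambda'\Pi(x/\lambda')$ at penalty
$\lambda'$.

Let $u$ be a landmark of another class and $y=\beta^{-1}P_lu$, so that
$\ip ur=\beta\ip yr$. If $u$ is not in the last generation, then $y$ is zero or a landmark of
class $l$, and $\ip yr\le\lambda'$. Otherwise we call $y$ a \emph{leaf}. There are at most $N$
leaves, each of norm at most $\kappa^t$. For a leaf $y$ put
\[
\zeta_y(x)=\sup_{0\le a\le1/\lambda}\ip{y}{\Pi(ax)} .
\]
Suppose that $\zeta_y(x)\le1$ for all leaves. Then $\bar h_l(r)\le\beta\lambda'$ for every
$\lambda'\ge\lambda$. By \eqref{eq:kkt}, $r$ is the residual of the full problem, and every
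code uses only class $l$. If also $h_l(x)>\lambda$, then $x$ is correctly linked. In that case
the choice $\lambda'=h_l(x)$ gives $r=x$, and so $\bar h_l(x)\le\beta h_l(x)$.

We first prove part (1). Put $\gamma=\kappa^t/\lambda$. For each $a\le1/\lambda$, the function
$x\mapsto\ip y{\Pi(ax)}$ is odd and $\gamma$-Lipschitz. Let $x'$ be the projection of $x$ onto
the span of $y$ and the landmarks of class $l$, which has dimension at most $N$. Since $K$ is
invariant under translations orthogonal to this span,
$\ip y{\Pi(ax)}=\ip y{\Pi(ax')}$. Restricting $a$ to the $N$ values $i/(N\lambda)$,
$1\le i\le N$, thus lowers the supremum by at most $\gamma\|x'\|/N$. Hence
\[
\E\zeta_y(g_l)\le\gamma\big(\sqrt{2\log N}+N^{-1/2}\big).
\]
The function $\zeta_y$ is also $\gamma$-Lipschitz. Since $N\ge4$, with probability at least
$1-\eps/N$ we have
\[
\zeta_y(g_l)\le\E\zeta_y(g_l)+\gamma\sqrt{2\log(N/\eps)}\le4\gamma\sqrt{\log(N/\eps)}\le1 .
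\]
The event $h_l(g_l)\le\lambda$ forces $p$ independent standard normal variables into
$[-\lambda,\lambda]$, so it has probability at most $\lambda^p$. A union bound proves part (1).

For part (2), $p=d$ implies that $K$ lies in the ball of radius $\sqrt d$. Thus
$\zeta_y\le\kappa^t\sqrt d\le1$ everywhere and for every $\lambda$, and the residual has norm
at most $\lambda\sqrt d$. The least admissible $t$ is at most
$1+\log d/(2\log(1/\kappa))$.

For part (3), put $\eta=1/\lceil8/(1-\mu)\rceil$ and take $\beta=1-4\eta$, so that
$\kappa\le1-4\eta$. Put $t=\lceil(4\eta)^{-1}\log(2\sqrt d/\eta)\rceil$, so that
$2\kappa^t\le\eta/\sqrt d$. Consider the sums
\begin{equation}\label{eq:sums}
\sum_{i=0}^{s}a_i\beta^{-i}P_{l_0}\cdots P_{l_i}f_i,\qquad
s<t,\quad a_i\in\eta\mathbb Z\cap[-2,2],
\end{equation}
where $(l_0,\dots,l_s)$ is reduced, $f_i=e_{l_i,1}$ for $i<s$, and $f_s$ is any basis vector
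of $S_{l_s}$. There are at most $td\,(k(4/\eta+1))^t$ sums, which is polynomial in $d$. Let
$V_l$ consist of the sums with $l_0=l$ and norm in $[1-\eta,1]$. This set is symmetric and
contains the basis of $S_l$.

Let $v\in V_j$ with $j\ne l$. Then $\beta^{-1}P_lv$ has the form \eqref{eq:sums} with $l_0=l$
and $a_0=0$, except possibly for a term of index $t$. That term has norm at most $\eta/\sqrt d$,
so it lies in $\eta\conv V_l$. The remaining sum $y$ has norm at most $\kappa+\eta\le1$. Take
the largest and the smallest admissible $a_0$ for which $\|y+a_0e_{l,1}\|\le1$. Both give
points of $V_l$, and $y$ lies between them. Hence $P_lv\in\beta(1+\eta)\conv V_l$. After
normalizing all vectors of all the $V_l$, we obtain on $S_l$
\[
\bar h_l\le\frac{\beta(1+\eta)}{1-\eta}\,h_l\le(1-2\eta)h_l .
\]
As $h_l>0$ on $S_l\setminus\{0\}$, this is the universal residual condition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
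By homogeneity, assume $\|y\|^2=\frac12\log(1/\eps)$. Let
$\mathcal B=\{x\in S_l:\bar h_l(x)>(1-\delta)h_l(x)\}$. The Cauchy--Schwarz inequality gives
\[
\Pr\{g_l+y\in\mathcal B\}=\E\big[1_{\mathcal B}(g_l)e^{\ip{g_l}y-\|y\|^2/2}\big]
\le\big(\eps e^{\|y\|^2}\big)^{1/2}=\eps^{1/4}\le\tfrac12 .
\]
With $a=\sqrt{2\log(8m)}$, we also have $\Pr\{\max_i|\ip{u_i}{g_l}|>a\}\le1/4$. Choose $g$
outside both events. Then
\[
\bar h_l(y)\le\bar h_l(g+y)+a\le(1-\delta)h_l(g+y)+a\le(1-\delta)h_l(y)+2a,
\]
and $2a=\tau\|y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $C$ is sufficiently large. Only values of $t$ with $(C\rho)^t\log k\le d$ occur.
We may assume $k\ge(C\rho)^2$ in part (1) and $k\ge C\rho t$ in part (2), since the claims are
trivial otherwise. Put $q=\lfloor d/(t\log k)\rfloor\ge1$.

\emph{The good event.} We fix groups $G_1,\dots,G_t$ of $b$ classes each, in one of two ways.
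For part (1), $b=\lfloor k/2\rfloor$ and the groups alternate between two disjoint sets. For
parts (2) and (3), $b=\lfloor(k-1)/t\rfloor\ge k/(2t)$, and for each class $j$ we fix $t$
disjoint groups that avoid $j$. For $T\subset\{1,\dots,t\}$ put $G_T=\prod_{i\in T}G_i$. We
require three properties, each for the choice of groups concerned.
\begin{itemize}
\item Every group satisfies
\begin{equation}\label{eq:frame}
\|\rho F_i-I\|\le\tfrac12,\qquad F_i=\avg_{l\in G_i}P_l .
\end{equation}
\item The conclusion of Lemma~\ref{lem:reuse} holds.
\item For every $j$, with its disjoint groups, all disjoint $T,J\subset\{1,\dots,t\}$ and all
$W\subset G_T$ with $|W|\le q$,
\begin{equation}\label{eq:bessel}
\Big\|\sum_{w\in W}\avg_{w'\in G_J}Q_{w\cup w'}P_j\Big\|
\le(90/\sqrt\rho)^{|T|+|J|}\,b^{-|J|/2}\sqrt{|W|}.
\end{equation}
Here $w\cup w'\in G_{T\cup J}$ is the merged word.
\end{itemize}
The coefficient vector in \eqref{eq:bessel} has norm $b^{-|J|/2}\sqrt{|W|}$, and there are at
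most $k3^tk^{tq}\le e^{2d}$ choices of $(j,T,J,W)$ with $W$ nonempty. By
Lemmas~\ref{lem:frame}, \ref{lem:disjoint} and~\ref{lem:reuse}, the requirements fail with
probability at most $2(kt+2)e^{-3D}+te^{-2D}+e^{-5d}$. The sum over the possible $t$ is at
most $e^{-d}$. The rest of the proof is deterministic.

Rescale $U$ so that a longest landmark $v$ has norm one. This does not change $\err_\delta$.
We may assume $m\le k^t$, since all three claims hold otherwise. Lemma~\ref{lem:shift} applies,
and
\begin{equation}\label{eq:small}
\tau^2\le\frac{64\,t\log k}{L},\qquad\frac1q\le\frac{2\,t\log k}{L}.
\end{equation}
Put $H(y)=\max_i|\ip{u_i}y|$.

\emph{Parts (1) and (2).} Alignment gives $h_l(\pm P_ly)=h_l(\pm y)\le H(y)$. By
Lemma~\ref{lem:shift}, $H(P_ly)\le H(y)+\tau\|y\|$ for all $y\in\R^D$. The seminorm
$\Psi(y)=H(y)+\tau\|y\|$ therefore satisfies
\begin{equation}\label{eq:inv}
\Psi(Q_ly)\le2\Psi(y)\qquad\text{for all $l$ and $y$}.
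\end{equation}
Let $w$ range over the $M=b^t$ words of $G_1\times\dots\times G_t$, and put $y_w=Q_wv$. In
part (2) we use the groups that avoid the class of $v$. Since $v$ is a landmark,
\[
\|y_w\|^2=\ip v{Q_w^\top y_w}\le\Psi(Q_w^\top y_w)\le2^t\Psi(y_w).
\]
By \eqref{eq:frame} and $\rho\ge4$, we have
$\avg_{l\in G_i}Q_l^2=(1-2/\rho)F_i+I/\rho^2\succeq I/(4\rho)$. Averaging one letter at a time
gives $\avg_w\|y_w\|^2\ge(4\rho)^{-t}$.

On the good event, $\|\sum_{w\in W}y_w\|\le B\sqrt{|W|}$ whenever $|W|\le q$, where $B=C_2^t$
in part (1) and $B=(90/\sqrt\rho)^t$ in part (2). In particular $\|y_w\|\le B$.
Lemma~\ref{lem:blocks} now gives
\[
a:=\frac{(8\rho)^{-t}}{B}\le\frac1B\avg_w\Psi(y_w)\le\sqrt{\frac{2m}M+\frac1q}+\tau .
\]
Here $a^2=(8C_2\rho)^{-2t}$ in part (1) and $a^2=(720^2\rho)^{-t}$ in part (2). In either
case, \eqref{eq:small} and the hypothesis on $L$ give $\tau\le a/2$ and $1/q\le a^2/8$. Hence
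$m\ge b^ta^2/16$, which proves both parts.

\emph{Part (3).} By \eqref{eq:frame}, some class $j$ has $\|P_jv\|^2\ge1/(2\rho)$. Put
$x=P_jv/\|P_jv\|$. Then $\ip vx\ge(2\rho)^{-1/2}$, and Lemma~\ref{lem:shift} gives
$(2\rho)^{-1/2}\le h_j(x)+\tau$.

Use the groups that avoid $j$. For $1\le i\le t+1$, let $H_i$ be the maximum of $h_l$ over
$l\notin G_i\cup\dots\cup G_t$. These functions are sublinear, and
$h_j\le H_1\le\dots\le H_{t+1}\le H$. For $l\in G_i$ we have $H_i\le\bar h_l$ and
$h_l\le H_{i+1}$. Put $R_i=I-\rho F_i=-\rho\avg_{l\in G_i}Q_l$. Every $y$ equals
$\avg_{l\in G_i}\rho P_ly+R_iy$, so Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:step}
H_i(y)\le(1-\delta)\avg_{l\in G_i}H_{i+1}(\rho P_ly)+H_{i+1}(R_iy)
+\tau\avg_{l\in G_i}\|\rho P_ly\| .
\end{equation}
By \eqref{eq:frame}, $\avg_{l\in G_i}\|\rho P_ly\|+\|R_iy\|\le2\sqrt\rho\,\|y\|$. Iterate
\eqref{eq:step} for $i=1,\dots,t$, starting from $x$. The terms containing $\tau$, including
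the initial one, add up to at most $\tau\sum_{i=0}^t(2\sqrt\rho)^i\le2\tau(2\sqrt\rho)^t$. In
the other terms, expand $\rho P_l=I+\rho Q_l$. Let $J$ be the set of steps where $R_i$ is
chosen and $T$ the set where $\rho Q_l$ is chosen. We obtain
\[
(2\rho)^{-1/2}\le2\tau(2\sqrt\rho)^t+\sum_{T\cap J=\emptyset}(1-\delta)^{t-|T|-|J|}
\rho^{|T|+|J|}\avg_{w\in G_T}H\Big(\avg_{w'\in G_J}Q_{w\cup w'}x\Big).
\]
Put $\Gamma=90\sqrt\rho$ and $\theta=\log(4\Gamma/\delta)/\log b$. The hypothesis on $k$ gives
$\theta\le1/2$, and so $\min\{1,\sqrt{s+1/q}\}\le s^\theta+q^{-1/2}$ for $s\ge0$. By
\eqref{eq:bessel} and Lemma~\ref{lem:blocks}, the sum over $(T,J)$ is at most
\[
(2m)^\theta\big(1-\delta+\Gamma b^{-\theta}+\Gamma b^{-1/2}\big)^t+q^{-1/2}(1+2\Gamma)^t
\le(2m)^\theta e^{-\delta t/2}+q^{-1/2}(3\Gamma)^t .
\]
By \eqref{eq:small} and the hypothesis on $L$,
$2\tau(2\sqrt\rho)^t+q^{-1/2}(3\Gamma)^t\le\frac12(2\rho)^{-1/2}$. Hence
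$(2m)^\theta\ge e^{\delta t/2}(8\rho)^{-1/2}\ge e^{\delta t/4}$. That is,
$2m\ge b^{\delta t/(4\log(4\Gamma/\delta))}$, which proves part (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply \eqref{eq:cap} with $s=4/\sqrt\rho$ to $1/4$-nets of the unit
spheres of $S_j$ and $S_l$. Since $\log k\le d$, all $\|P_jP_l\|$ with $j\ne l$ are at most
$8/\sqrt\rho$, except with probability $k^281^de^{-8d}\le e^{-d}$. Take $\beta=1/2$, so that
$\kappa^{-2}=\rho/256$, and put
\[
t=\left\lceil\frac{\log(2^{12}L\log k)}{\log(\rho/512)}\right\rceil,\qquad\text{so that}\qquad
\kappa^{-2t}\ge2^{12}\,tL\log k .
\]
If $L=d$, use Theorem~\ref{thm:upper}(2). For small $\lambda$ the landmarks are exact and have
$\err(U,\lambda)\le\lambda^d\le\eps$. If $L<d$, use Theorem~\ref{thm:upper}(1) with
$p=\lceil L\rceil$, $\lambda=1/8$, and $\eps/2$ in place of $\eps$. Its hypothesis holds
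because $\log(2N/\eps)\le4tL\log k$, and $\lambda^p\le\eps/2$. In both cases $m\le4Lk^t$. This
gives both upper bounds.

For the lower bounds, Lemma~\ref{lem:reduce} allows us to apply Theorem~\ref{thm:lower}. For
$m^*_{\rm ex}$ we take $\eps=e^{-d}$. If $C_0\ge C^4$, then $(C\rho)^2\le\rho^{5/2}$. Part (1)
applies with $t=\lfloor\log L/(5\log\rho)\rfloor\ge1$, because $\log k\le\sqrt L$. It gives
\[
\log m\ge\frac t6\log k\ge\frac{\log k\,\log L}{60\log\rho}.
\]
In the asymptotic regime, use part (2) with $t=\lfloor\log(L/\log k)/\log(C\rho)\rfloor$. Then
$t=(1+o(1))\log L/\log\rho$ and $C\rho t=k^{o(1)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Each normalized candidate is uniform on the sphere and independent of the other classes. For
each class $j$, fix another class $l(j)$. By \eqref{eq:cap}, two facts hold with the stated
probability. Normalized candidates of different classes have absolute inner product at most
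$1/(4\rho)$. Every normalized candidate $v$ of class $j$ has $\|P_{l(j)}v\|^2\ge1/(2\rho)$.

Rescale $U$ so that a longest landmark $v$, of class $j$, has norm one. Put $l=l(j)$ and
$y=P_lv$. Then $\bar h_l(y)\ge\|y\|^2$, whereas $h_l(y)=h_l(v)\le1/(4\rho)\le\|y\|^2/2$. If
$\err_0(U)\le\eps$ with $0<\eps\le1/16$, Lemma~\ref{lem:shift} gives
$\tau\ge\|y\|/2\ge(8\rho)^{-1/2}$, that is, $\eps\ge(8m)^{-128\rho}$. Hence
$\err_0(U)\ge(8m)^{-128\rho}$, and Lemma~\ref{lem:reduce}(a) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $H(y)=\max_{i\le m}|\ip{u_i}y|$ with $\|u_i\|\le1$. Suppose that $M$ vectors $y_w$ satisfy
$\|\sum_{w\in W}y_w\|\le B\sqrt{|W|}$ whenever $|W|\le q$. Then
\[
\avg_wH(y_w)\le B\min\Big\{1,\sqrt{2m/M+1/q}\Big\}.
\]
\end{lemma}

\begin{proof}
The bound $B$ is the case $|W|=1$. For the other bound, assign each $w$ to a vector $\pm u_i$
that attains $H(y_w)$. Cut each of the $2m$ resulting sets into blocks of size $q$ and at most
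one smaller block. There are at most $2m+M/q$ blocks. On a block $W$,
\[
\sum_{w\in W}H(y_w)=\Big\langle\pm u_i,\sum_{w\in W}y_w\Big\rangle\le B\sqrt{|W|}.
\]
By the Cauchy--Schwarz inequality, the total is at most $B\sqrt{M(2m+M/q)}$.
\end{proof}

\begin{lemma}\label{lem:frame}
If $G$ is a fixed set of $b\ge C_1\rho$ classes, then
$\|\rho\avg_{l\in G}P_l-I\|\le1/2$ with probability at least $1-2e^{-3D}$.
\end{lemma}

\begin{proof}
For a unit vector $x$, the function $f=(\sum_{l\in G}\|P_0O_l^\top x\|^2)^{1/2}$ is
$1$-Lipschitz and $\E f^2=b/\rho$. By \eqref{eq:conc}, $|f-\sqrt{b/\rho}|$ is at most an
absolute constant with probability at least $1-2e^{-6D}$. For large $C_1$ this gives
$|\rho f^2/b-1|\le1/4$. Take a union bound over a $1/4$-net of at most $9^D$ vectors $x$. The
norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form
on this net.
\end{proof}

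\begin{lemma}[disjoint groups]\label{lem:disjoint}
Let $G_1,\dots,G_s$ be disjoint sets of classes that avoid $j$, with $s\le d$. Fix
coefficients $\alpha=(\alpha_w)$ indexed by $G_1\times\dots\times G_s$. With probability at
least $1-e^{-7d}$,
\[
\Big\|\sum_w\alpha_wQ_wP_j\Big\|\le(90/\sqrt\rho)^s\|\alpha\| .
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Condition on $S_j$ and fix a unit vector $v\in S_j$. Split each
word into its first $i$ letters $w'$ and its remaining letters $w''$, and put
\[
\Phi_i^2=\sum_{w''}\Big\|\sum_{w'}\alpha_{w'w''}Q_{w'}v\Big\|^2 .
\]
Then $\Phi_0=\|\alpha\|$ and $\Phi_s=\|\sum_w\alpha_wQ_wv\|$. Given the first $i-1$ groups, we
have $\Phi_i=\|\sum_{l\in G_i}Q_lY_l\|_F$ for fixed matrices $Y_l$ with
$\sum_l\|Y_l\|_F^2=\Phi_{i-1}^2$. The $Q_l$ are independent and centered, so the conditional
mean of $\Phi_i^2$ is at most $\Phi_{i-1}^2/\rho$. Moreover, $\Phi_i$ is
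$2\Phi_{i-1}$-Lipschitz in $(O_l)_{l\in G_i}$. By \eqref{eq:conc},
\[
\Pr\{\Phi_i>45\,\Phi_{i-1}/\sqrt\rho\}\le e^{-44^2d/192}\le e^{-10d}.
\]
Take a union bound over $i$ and over a $1/2$-net of at most $5^d$ vectors $v$. The operator
norm is at most $2(45/\sqrt\rho)^s\|\alpha\|$, except with probability
$s5^de^{-10d}\le e^{-7d}$.
\end{proof}

\begin{lemma}[repeated letters]\label{lem:reuse}
Let $D\ge16$, $t\le\sqrt D$, $q\le D$ and $qt\log k\le D$. With probability at least
$1-te^{-2D}$, for every $s\le t$ and every $\alpha$ supported on at most $q$ reduced words of
length $s$,
\[
\Big\|\sum_w\alpha_wQ_w\Big\|\le C_2^s\|\alpha\| .
\]
\end{lemma}

\begin{proof}
Put $B_s=C_2^s/(s+1)^2$, so that $B_0=1$ and
\[
\sum_{i=1}^sB_{i-1}B_{s-i}=\frac{B_s}{C_2}\sum_{i=1}^s\Big(\frac1i+\frac1{s+1-i}\Big)^2
\le\frac{7B_s}{C_2}.
\]
Let $\Omega_s$ be the set of $(O_1,\dots,O_k)$ for which the claim holds at every length
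$i\le s$, with $B_i$ in place of $C_2^i$. The set $\Omega_0$ is the whole space. We prove by
induction that $\Pr(\Omega_{s-1}\setminus\Omega_s)\le e^{-2D}$.

Fix unit vectors $u,v\in\R^D$ and a unit vector $\alpha$ as in the statement, and put
$f=\sum_w\alpha_w\ip u{Q_wv}$. Take two points of $\Omega_{s-1}$, marking the second with
primes. Telescoping the products gives
\[
f-f'=\sum_{i=1}^s\sum_{l}\ip{Q_l-Q_l'}{Y_{il}}_F,\qquad
Y_{il}=\sum_{w:\,w_i=l}\alpha_w\,(Q_{w_{>i}}^\top u)(Q'_{w_{<i}}v)^\top .
\]
For each $i$, at most $q$ distinct suffixes $w_{>i}$ occur, and they are reduced. The matrix
whose columns are the corresponding vectors $Q_{w_{>i}}^\top u$ therefore has norm at most
$B_{s-i}$. Likewise, the matrix with columns $Q'_{w_{<i}}v$ has norm at most $B_{i-1}$. Each
$Y_{il}$ is the product of the first matrix, the array of coefficients with $w_i=l$, and the
transpose of the second matrix. Hence $\sum_l\|Y_{il}\|_F^2\le B_{i-1}^2B_{s-i}^2$. It follows
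that $f$ is $(14B_s/C_2)$-Lipschitz on $\Omega_{s-1}$.

Everywhere we have $|f|\le\|\alpha\|_1\le\sqrt q$. Extend $f$ from $\Omega_{s-1}$ to a
function $\tilde f$ with the same Lipschitz constant and $|\tilde f|\le\sqrt q$. By
Lemma~\ref{lem:mean} and the induction hypothesis,
\[
|\E\tilde f|\le|\E f|+2\sqrt q\,\Pr(\Omega_{s-1}^c)
\le C_3s^{3/2}\sqrt{q/D}+2t\sqrt q\,e^{-2D}\le B_s/4
\]
when $C_2$ is large. By \eqref{eq:conc}, $\Pr\{\tilde f>B_s/2\}\le e^{-cC_2^2D}$.

There are at most $k^{tq}\le e^D$ supports. For each support, take $1/6$-nets for $u$, $v$ and
$\alpha$. This gives at most $e^D13^{3D}\le e^{9D}$ triples in total. By trilinearity, the
supremum of $f$ is at most twice its maximum over the nets. A union bound gives
$\Pr(\Omega_{s-1}\setminus\Omega_s)\le e^{9D-cC_2^2D}\le e^{-2D}$ for large $C_2$.
\end{proof}

\begin{lemma}\label{lem:mean}
If $D\ge16$ and $w$ is a reduced word of length $1\le s\le\sqrt D$, then
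$\|\E Q_w\|\le C_3s^{3/2}/\sqrt D$.
\end{lemma}

\begin{proof}
Fix a unit vector $x_0$ and put $x_i=Q_{w_i}x_{i-1}$, so that $\|x_i\|\le1$. Let $\Pi_i$ be
the projector onto $V_i=\operatorname{span}(x_0,\dots,x_i)$, with $V_{-1}=\{0\}$. Put
$a_i=\E\|\Pi_{i-1}x_i\|$, so that $a_0=0$. The matrix $\E Q_w$ commutes with all rotations, so
it is a multiple of $I$. Hence $\|\E Q_w\|=|\E\ip{x_0}{x_s}|\le a_s$.

Fix $i$, put $l=w_i$, and condition on $x_0,\dots,x_{i-1}$. The earlier uses of $P_l$ reveal
its action on the invariant subspace
\[
V=\operatorname{span}\{x_{r-1},x_r:\ r<i,\ w_r=l\}.
\]
Conjugating $P_l$ by a rotation that fixes $V$ pointwise leaves these observations unchanged.
So, conditionally, $P_l$ restricted to $V^\perp$ is a uniformly random projector. Its rank
divided by $\dim V^\perp$ differs from $1/\rho$ by at most $2i/D$, because $\dim V<i$.

Since $w_{i-1}\ne l$, we have $V\subset V_{i-2}$. Thus $y=x_{i-1}-\Pi_{i-2}x_{i-1}$ lies in
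$V^\perp$. For each unit vector $e\in V_{i-1}$, the conditional mean of $\ip e{Q_ly}$ is at
most $2i/D\le2/\sqrt D$ in absolute value. Its conditional variance is $O(1/D)$, by
\eqref{eq:conc} applied in $V^\perp$. Summing over an orthonormal basis of $V_{i-1}$ gives
$\E\|\Pi_{i-1}Q_ly\|^2\le C_3^2\,i/D$. As $x_i=Q_l\Pi_{i-2}x_{i-1}+Q_ly$, we obtain
$a_i\le a_{i-1}+C_3\sqrt{i/D}$. Summing over $i$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ling} H. Ling, C. Bao, J. Song, Z. Shi. Fast and scalable semi-supervised learning
for multi-view subspace clustering. arXiv:2408.05707 (2024).
\bibitem{EV} E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and
applications. IEEE Trans. Pattern Anal. Mach. Intell. 35 (2013).
\bibitem{SC} M. Soltanolkotabi, E. J. Cand\`es. A geometric analysis of subspace clustering
with outliers. Ann. Statist. 40 (2012).
\bibitem{WX} Y.-X. Wang, H. Xu. Noisy sparse subspace clustering. J. Mach. Learn. Res. 17
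(2016).
\bibitem{LHC} W. Liu, J. He, S.-F. Chang. Large graph construction for scalable
semi-supervised learning. ICML (2010).
\bibitem{AEH} A. Adler, M. Elad, Y. Hel-Or. Linear-time subspace clustering via bipartite
graph modeling. IEEE Trans. Neural Netw. Learn. Syst. 26 (2015).
\bibitem{Kang} Z. Kang et al. Large-scale multi-view subspace clustering in linear time. AAAI
(2020).
\bibitem{Wang} S. Wang et al. Fast parameter-free multi-view subspace clustering with
consensus anchor guidance. IEEE Trans. Image Process. 31 (2022).
\bibitem{MB} S. Matsushima, M. Brbi\'c. Selective sampling-based scalable sparse subspace
clustering. NeurIPS (2019).
\bibitem{YLRV} C. You, C. Li, D. P. Robinson, R. Vidal. Self-representation based unsupervised
exemplar selection in a union of subspaces. arXiv:2006.04246 (2020).
\bibitem{YV} C. You, R. Vidal. Geometric conditions for subspace-sparse recovery. ICML (2015).
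\bibitem{RVY} D. P. Robinson, R. Vidal, C. You. Basis pursuit and orthogonal matching pursuit
for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091 (2019).
\bibitem{Kaba} M. D. Kaba, C. You, D. P. Robinson, E. Mallada, R. Vidal. A nullspace property
for subspace-preserving recovery. ICML (2021).
\bibitem{BT} R. K. Brayton, C. H. Tong. Stability of dynamical systems: a constructive
approach. IEEE Trans. Circuits Syst. 26 (1979).
\bibitem{GP} N. Guglielmi, V. Protasov. Exact computation of joint spectral characteristics of
linear operators. Found. Comput. Math. 13 (2013).
\bibitem{AJ} A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for
switched linear systems. arXiv:1504.03761 (2015).
\bibitem{Haa} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric
approximation property. Invent. Math. 50 (1979).
\bibitem{NN} J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps.
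STOC (2013).
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford
University Press (2013).
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In: Flavors of
Geometry, Cambridge University Press (1997).
\bibitem{DG} S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and
Lindenstrauss. Random Structures Algorithms 22 (2003).
\bibitem{Meckes} E. Meckes. The Random Matrix Theory of the Classical Compact Groups.
Cambridge University Press (2019).
\end{thebibliography}

\end{document}
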